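\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumitem}
\usepackage{hyperref}

\title{Sharp convergence rates of a multiobjective\\ proximal gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\setR}{\mathbf{R}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\innerp}[2]{\langle}{\rangle}{#1, #2}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]

\begin{document}
\maketitle

\begin{abstract}
The proximal gradient method is a basic descent method for composite multiobjective optimization. Tanabe, Fukuda and Yamashita (Optim Lett 17:333--350, 2023) proved that its merit function is $O(R/k)$ on convex problems, where $R$ measures the Pareto set and must be finite. They also proved that its iterates contract with factor $\sqrt{\rho}$ on strongly convex problems, where $\rho$ is the exact factor for one objective. We improve both theorems. For convex problems, we show that bounded iterates suffice for the rate $o(1/k)$, even if $R$ is infinite, and that the stationarity measure of the last iterate is $o(1/k^2)$. We also give a sharp non-asymptotic bound in which only $\sqrt{R}$ appears. For strongly convex problems, we replace $\sqrt{\rho}$ by $\rho$ and find the exact worst-case value of the merit function at every iteration, for any number of objectives. The factor $\rho$ is valid asymptotically for all step sizes below $2/L$. It is valid at each single iteration for step sizes up to $1/L$, and this threshold cannot be raised.
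\end{abstract}

\section{Introduction} \label{sec: intro}
This paper deals with the multiobjective optimization problem
\begin{equation} \label{eq: MOP}
    \min_{x \in \setR^n} \quad F(x) \coloneqq (F_1(x), \dots, F_m(x))^\top, \qquad F_i \coloneqq f_i + g_i .
\end{equation}
Here, every $f_i \colon \setR^n \to \setR$ has an $L$-Lipschitz gradient with $L > 0$, and every $g_i \colon \setR^n \to \setR \cup \{\infty\}$ is a closed proper convex function.

Descent methods solve~\eqref{eq: MOP} without fixing weights in advance, and they improve all objectives at once. The proximal gradient method~\cite{Tanabe2019}, which contains the steepest descent method~\cite{Fliege2000}, is a standard example. Its rates for a step size $1/\ell < 1/L$ were obtained by Tanabe, Fukuda and Yamashita~\cite{Tanabe2023}. They use two merit functions: $u_0$, which extends the objective gap, and $w_\ell$, which extends the squared norm of the gradient. For convex and strongly convex problems, respectively, they proved \cite[Theorems~5.2 and~5.3]{Tanabe2023}
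\begin{equation} \label{eq: known}
    u_0(x^k) \le \frac{\ell R}{2k}
    \qquad \text{and} \qquad
    \norm{x^{k+1} - x^\ast} \le \sqrt{\frac{\ell - \mu}{\ell + \nu}} \, \norm{x^k - x^\ast}.
\end{equation}
The constant $R$, assumed finite, is a squared radius of the set of all weakly Pareto optimal points that improve on $x^0$. The numbers $\mu$ and $\nu$ are convexity parameters of the $f_i$ and the $g_i$, and $x^\ast$ is the limit of the iterates.

More is known when $m = 1$. The objective gap is $o(1/k)$ on convex problems~\cite{Lee2019}, and the linear factor has no square root~\cite{Taylor2018}. The second fact holds because the iteration map is a contraction. This argument is lost for $m \ge 2$: every Pareto stationary point is a fixed point, and the map need not even be Lipschitz continuous~\cite{Svaiter2018}. To our knowledge, the square root has remained in the multiobjective literature. It appears for steepest descent in~\cite{Fliege2019}, and Chen, Tang and Yang~\cite{Chen2024}, who reduce the condition number $\kappa$ by scaling the objectives, obtain the factor $\sqrt{1 - 1/\kappa}$. The convex estimate has been extended to weakly smooth objectives~\cite{Miyazaki2026}, again under $R < \infty$, and to inexact steps~\cite{Fan2026}. Faster orders are known for other algorithms, which use momentum~\cite{Chen2024,Tanabe2023b,ZhangYang2023} or second derivatives~\cite{Wu2026}. Our subject is the proximal gradient method itself.

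We improve both estimates in~\eqref{eq: known}. Let every $f_i$ be convex. For all $\ell > L/2$, we prove
\[
    u_0(x^k) = o(1/k) \qquad \text{and} \qquad w_\ell(x^k) = o(1/k^2)
\]
whenever the iterates are bounded, which is strictly weaker than the assumption of~\cite{Tanabe2023} (Theorem~\ref{thm: little o}). For $\ell \ge L$, we also prove $u_0(x^k) \le \ell \sqrt{R}\, \norm{x^k - x^0} / k$ (Theorem~\ref{thm: sqrt R}). For strongly convex problems and $\ell \ge L$, we prove
\[
    \norm{x^{k+1} - x^\ast} \le \rho \norm{x^k - x^\ast}
    \quad \text{and} \quad
    u_0(x^k) \le \frac{(\mu + \nu) R}{2 (\rho^{-2k} - 1)},
    \quad \text{where } \rho = \frac{\ell - \mu}{\ell + \nu}
\]
(Theorems~\ref{thm: Q-linear} and~\ref{thm: exact}). Both bounds are attained, and the first halves the number of iterations required by~\eqref{eq: known}. Our main tool is an inequality that propagates backward along the iterates. The non-convex estimates of~\cite{Tanabe2023} are not treated here.

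The remaining sections are arranged in the following way. Section~\ref{sec: preliminaries} fixes the notation and recalls the merit functions. Section~\ref{sec: one step} studies a single step of the method, and Section~\ref{sec: comparison} proves the backward inequality. The rates and the examples that show their sharpness are in Section~\ref{sec: rates}, and Section~\ref{sec: conclusion} contains final comments.

\section{Preliminaries} \label{sec: preliminaries}
\subsection{Notations}
We write $\innerp{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, and $[t]_+ \coloneqq \max\{t, 0\}$. Inequalities between vectors are componentwise, and the index $i$ always runs over $\{1, \dots, m\}$. The set $\dom F \coloneqq \bigcap_i \dom g_i$ is convex, and we suppose that it is nonempty. For $\lambda$ in the unit simplex $\Delta \subseteq \setR^m$, let $f_\lambda \coloneqq \sum_i \lambda_i f_i$. The functions $g_\lambda$ and $F_\lambda$ are defined likewise, on $\dom F$ only.

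A real function $h$ on a convex set has \emph{convexity parameter} $\varsigma \in \setR$ if $h - (\varsigma/2) \norm{\cdot}^2$ is convex. If $\bar{x}$ minimizes such a function, then every $y$ in the set satisfies
\begin{equation} \label{eq: growth}
    h(y) \ge h(\bar{x}) + \frac{\varsigma}{2} \norm{y - \bar{x}}^2 .
\end{equation}
For a differentiable $h$, let $D_h(y, x) \coloneqq h(y) - h(x) - \innerp{\nabla h(x)}{y - x}$. Expanding both sides gives the three-point identity
\begin{equation} \label{eq: three point}
    D_h(y, x) = D_h(y, x') + D_h(x', x) + \innerp{\nabla h(x') - \nabla h(x)}{y - x'}.
\end{equation}
We need two classical results.
\begin{lemma}[{\cite[Theorem~2.1.5]{Nesterov2004}}] \label{lem: smooth}
    Let $h \colon \setR^n \to \setR$ be continuously differentiable, let $\beta > 0$, and suppose that $0 \le D_h(y, x) \le (\beta/2) \norm{y - x}^2$ for all $x, y$. Then, for all $x, y$, the vector $e \coloneqq \nabla h(y) - \nabla h(x)$ satisfies
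    \[
        \frac{1}{2\beta} \norm{e}^2 \le D_h(y, x)
        \qquad \text{and} \qquad
        \norm*{e - \frac{\beta}{2}(y - x)} \le \frac{\beta}{2} \norm{y - x}.
    \]
\end{lemma}
The second inequality is the cocoercivity $\norm{e}^2 \le \beta \innerp{e}{y - x}$ after completing the square.
\begin{lemma}[\cite{Fan1957}] \label{lem: alternative}
    Let $\phi_1, \dots, \phi_m$ be real convex functions on a nonempty convex set $C$. If $\max_i \phi_i \ge 0$ on $C$, then $\sum_i \lambda_i \phi_i \ge 0$ on $C$ for some $\lambda \in \Delta$.
\end{lemma}

\subsection{Pareto optimality and merit functions}
A point $x \in \dom F$ is \emph{Pareto optimal} if $F(y) \le F(x)$ implies $F(y) = F(x)$. It is \emph{weakly Pareto optimal} if no $y$ satisfies $F(y) < F(x)$, and $X^\ast$ denotes the set of such points. For $x \in \dom F$ and $\ell > 0$, the merit functions of~\cite{Tanabe2024} are
\begin{align*}
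    u_0(x) &\coloneqq \sup_{y \in \dom F} \min_i \{ F_i(x) - F_i(y) \}, \\
    w_\ell(x) &\coloneqq \max_{y \in \dom F} \min_i \Bigl\{ \innerp{\nabla f_i(x)}{x - y} + g_i(x) - g_i(y) - \frac{\ell}{2} \norm{x - y}^2 \Bigr\}.
\end{align*}
Both are nonnegative. The zeros of $u_0$ are the weakly Pareto optimal points, and those of $w_\ell$ are the Pareto stationary points~\cite{Tanabe2024}. A minimum is at most any average, so
\begin{equation} \label{eq: weak duality}
    u_0(x) \le \sup_{y \in \dom F} \{ F_\lambda(x) - F_\lambda(y) \} \quad \text{for all } \lambda \in \Delta.
\end{equation}

\section{One-step estimates for the multiobjective proximal gradient method} \label{sec: one step}
We state the method of~\cite{Tanabe2019} without a stopping test. If it reaches a Pareto stationary point, the sequence is constant from there on.
\begin{algorithm} \label{alg: pg}
    Given $\ell > L/2$ and $x^0 \in \dom F$, set for $k = 0, 1, \dots$
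    \[
        x^{k+1} \coloneqq \argmin_{y \in \dom F} \max_i \Bigl\{ \innerp{\nabla f_i(x^k)}{y - x^k} + g_i(y) - g_i(x^k) + \frac{\ell}{2} \norm{y - x^k}^2 \Bigr\}.
    \]
\end{algorithm}
We call the expression in braces the $i$th \emph{model}. The optimal value of the subproblem is $-w_\ell(x^k)$. Throughout the paper, $\{x^k\}$ is generated by Algorithm~\ref{alg: pg}, and $s_k \coloneqq \norm{x^{k+1} - x^k}$.

Fix a convexity parameter $\mu \in [-L, L]$ common to all $f_i$, and a convexity parameter $\nu \ge 0$ common to all $g_i$. The values $\mu = -L$ and $\nu = 0$ are always admissible. Define
\begin{equation} \label{eq: constants}
    a \coloneqq \max\{\ell - \mu, L - \ell\}, \quad b \coloneqq \ell + \nu, \quad c \coloneqq 2\ell - L + \nu, \quad \rho \coloneqq \frac{a}{b}.
\end{equation}
The numbers $b$ and $c$ are positive. We suppose that $a > 0$ too. This excludes only $\ell = \mu = L$, where any smaller $\mu$ can be used. We have $\rho \le 1$ if $\mu + \nu \ge 0$, and $\rho < 1$ if $\mu + \nu > 0$. For $\ell \ge L$, we have $\rho = (\ell - \mu)/(\ell + \nu)$, and so $b(1 - \rho) = \mu + \nu$.

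As is well known for one objective, a proximal gradient step is a Bregman proximal step. Accordingly, for $\lambda \in \Delta$ we put
\[
    h_\lambda \coloneqq \frac{1}{b} \Bigl( \frac{\ell}{2} \norm{\cdot}^2 - f_\lambda \Bigr), \quad
    D_\lambda \coloneqq D_{h_\lambda}, \quad
    \varphi_\lambda(y; x) \coloneqq \frac{F_\lambda(y) - F_\lambda(x)}{b} + D_\lambda(y, x).
\]
Then $b \varphi_\lambda(\cdot\,; x^k)$ is the average of the models with weights $\lambda$. In particular, $\varphi_\lambda(\cdot\,; x^k)$ has convexity parameter $1$ on $\dom F$. The assumptions on the $f_i$ give
\begin{equation} \label{eq: D bounds}
    \frac{\ell - L}{2} \norm{y - x}^2 \le b D_\lambda(y, x) \le \frac{\ell - \mu}{2} \norm{y - x}^2 .
\end{equation}
Thus, Lemma~\ref{lem: smooth} applies to $h_\lambda + (\rho/2) \norm{\cdot}^2$ with $\beta = 2\rho$, and its second inequality says that $\nabla h_\lambda$ is $\rho$-Lipschitz continuous.

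The next lemma is a version of \cite[Lemmas~5.1 and~5.2]{Tanabe2023} in which the terms $D_\lambda$ are kept instead of being estimated.
\begin{lemma} \label{lem: step}
    For each $k$, we have
    \begin{equation} \label{eq: all weights}
        \varphi_\lambda(x^{k+1}; x^k) \le - \frac{w_\ell(x^k)}{b} \le - \frac{s_k^2}{2} \quad \text{for all } \lambda \in \Delta.
    \end{equation}
    Moreover, there is $\lambda^k \in \Delta$ such that, for all $y \in \dom F$,
    \begin{equation} \label{eq: active weight}
        \frac{1}{2} \norm{y - x^{k+1}}^2 \le \frac{F_{\lambda^k}(y) - F_{\lambda^k}(x^{k+1})}{b} + D_{\lambda^k}(y, x^k) - D_{\lambda^k}(x^{k+1}, x^k).
    \end{equation}
\end{lemma}
\begin{proof}
    Every model is at most $-w_\ell(x^k)$ at $x^{k+1}$, which gives the first inequality in~\eqref{eq: all weights}. The maximum of the models is at least $-w_\ell(x^k)$ on $\dom F$. By Lemma~\ref{lem: alternative}, there is $\lambda^k \in \Delta$ with $\varphi_{\lambda^k}(\cdot\,; x^k) \ge -w_\ell(x^k)/b$ on $\dom F$. Hence, $x^{k+1}$ minimizes this function, with value $-w_\ell(x^k)/b$. Now~\eqref{eq: growth} yields
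    \[
        \frac{1}{2} \norm{y - x^{k+1}}^2 \le \varphi_{\lambda^k}(y; x^k) - \varphi_{\lambda^k}(x^{k+1}; x^k),
    \]
    which is~\eqref{eq: active weight}. The choice $y = x^k$ gives the second inequality in~\eqref{eq: all weights}.
\end{proof}

From~\eqref{eq: D bounds} and~\eqref{eq: all weights}, we obtain the descent properties
\begin{equation} \label{eq: descent}
    F_i(x^{k+1}) \le F_i(x^k) - \frac{c}{2} s_k^2 \quad \text{for all } i, \qquad
    u_0(x^{k+1}) \le u_0(x^k) - \frac{c}{2} s_k^2 .
\end{equation}
Since each $F_i$ is lower semicontinuous, every accumulation point $\bar{x}$ of $\{x^k\}$ satisfies
\begin{equation} \label{eq: below}
    F(\bar{x}) \le F(x^k) \quad \text{for all } k.
\end{equation}
From~\eqref{eq: D bounds} and~\eqref{eq: active weight}, we also obtain
\begin{equation} \label{eq: Fejer}
    \norm{x^{k+1} - y}^2 \le \frac{\ell - \mu}{b} \norm{x^k - y}^2 + \frac{L - \ell}{b} s_k^2
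    \quad \text{if } F(y) \le F(x^{k+1}).
\end{equation}

For $m = 1$, the step lengths are known to decrease on convex problems and to contract on strongly convex ones~\cite{Beck2017,ZhangZhang2019}. The same is true for every $m$, because the weight $\lambda^k$ can be used to estimate the next subproblem.
\begin{lemma} \label{lem: contraction}
    Let $e^k \coloneqq \nabla h_{\lambda^k}(x^{k+1}) - \nabla h_{\lambda^k}(x^k)$, so that $\norm{e^k} \le \rho s_k$. For each $k$ and each $y \in \dom F$, we have:
    \begin{enumerate}
        \item $s_{k+1} \le \rho s_k$ and $w_\ell(x^{k+1}) \le (b/2) \rho^2 s_k^2 \le \rho^2 w_\ell(x^k)$; \label{enum: steps}
        \item $F_{\lambda^k}(x^{k+1}) - F_{\lambda^k}(y) \le b \innerp{e^k}{y - x^{k+1}} - \frac{\mu + \nu}{2} \norm{y - x^{k+1}}^2$; \label{enum: subgradient}
        \item $F_{\lambda^k}(x^{k+1}) - F_{\lambda^k}(y) \le a s_k \norm{y - x^{k+1}}$, provided that every $F_i$ is convex. \label{enum: slope}
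    \end{enumerate}
\end{lemma}
\begin{proof}
    By~\eqref{eq: three point}, inequality~\eqref{eq: active weight} can be written as
    \begin{equation} \label{eq: next model}
        \varphi_{\lambda^k}(y; x^{k+1}) \ge \frac{1}{2} \norm{y - x^{k+1}}^2 - \innerp{e^k}{y - x^{k+1}}.
    \end{equation}

    \ref{enum: steps}: The right-hand side of~\eqref{eq: next model} is at least $-\norm{e^k}^2/2$. We take $y = x^{k+2}$ and use~\eqref{eq: all weights} at the iterations $k + 1$ and $k$. This gives
    \[
        \frac{s_{k+1}^2}{2} \le \frac{w_\ell(x^{k+1})}{b} \le -\varphi_{\lambda^k}(x^{k+2}; x^{k+1}) \le \frac{\rho^2 s_k^2}{2} \le \frac{\rho^2 w_\ell(x^k)}{b}.
    \]

    \ref{enum: subgradient}: In~\eqref{eq: next model}, bound $D_{\lambda^k}(y, x^{k+1})$ from above by~\eqref{eq: D bounds}.

    \ref{enum: slope}: Apply~\ref{enum: subgradient} at $x^{k+1} + t(y - x^{k+1})$ with $t \in (0, 1]$. By convexity, the left-hand side is at least $t (F_{\lambda^k}(x^{k+1}) - F_{\lambda^k}(y))$. Divide by $t$, let $t \searrow 0$, and use $b \norm{e^k} \le a s_k$.
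\end{proof}

\section{A backward comparison inequality} \label{sec: comparison}
In this section, we suppose that $\ell \ge L$ and $\mu + \nu \ge 0$, so that $\rho \in (0, 1]$. By~\eqref{eq: D bounds} and Lemma~\ref{lem: smooth}, we then have
\begin{equation} \label{eq: sandwich}
    \frac{1}{2\rho} \norm{\nabla h_\lambda(y) - \nabla h_\lambda(x)}^2 \le D_\lambda(y, x) \le \frac{\rho}{2} \norm{y - x}^2 .
\end{equation}

The factor $\sqrt{\rho}$ in~\eqref{eq: known} comes from~\eqref{eq: Fejer}, which uses only $F(y) \le F(x^{k+1})$. This information cannot give the factor $\rho$. Indeed, let $m = n = 1$, $f_1(x) = \mu x^2/2$ and $g_1(x) = \nu x^2/2$. Then $x^{k+1} = \rho x^k$, and the distance to $y = -x^{k+1}$ shrinks only by $2\rho/(1 + \rho)$. We therefore use all the later steps as well. They are compared with the scalar recursion $r \mapsto \rho r - p$ by means of the following function. For fixed $y \in \dom F$, $z \in \setR^n$ and $p \ge 0$, define on $\dom F$
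\begin{multline*}
    V_\lambda(x) \coloneqq \frac{F_\lambda(x) - F_\lambda(y)}{b} - (1 - \rho) D_\lambda(y, x) - \rho D_\lambda(y, z) \\
    - p \norm{\nabla h_\lambda(x) - \nabla h_\lambda(z)} - \frac{1}{2} \bigl( (1 - \rho) \norm{x - y} + p \bigr)^2 .
\end{multline*}
Since $\lambda^k$ changes with $k$, we control $V_\lambda$ for all weights at the same time.

\begin{lemma} \label{lem: backward}
    Suppose that $x^{k+1} \neq y$ and that $V_\lambda(x^{k+1}) \ge 0$ for all $\lambda \in \Delta$. Then
    \begin{equation} \label{eq: comparison}
        \norm{x^{k+1} - y} \le \rho \norm{x^k - y} - p .
    \end{equation}
    Moreover, $x^k \neq y$ and $V_\lambda(x^k) \ge 0$ for all $\lambda \in \Delta$.
\end{lemma}
\begin{proof}
    Write $x \coloneqq x^k$, $x^+ \coloneqq x^{k+1}$, $r \coloneqq \norm{x - y}$, $r_+ \coloneqq \norm{x^+ - y}$ and $\omega \coloneqq (1 - \rho) r_+ + p$. For $\lambda \in \Delta$, let
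    \begin{gather*}
        e_\lambda \coloneqq \nabla h_\lambda(x^+) - \nabla h_\lambda(x), \qquad
        t_\lambda \coloneqq \norm{\nabla h_\lambda(x) - \nabla h_\lambda(z)}, \\
        G_\lambda \coloneqq \frac{F_\lambda(x^+) - F_\lambda(y)}{b} + D_\lambda(x^+, x).
    \end{gather*}
    The hypothesis $V_\lambda(x^+) \ge 0$ and the triangle inequality give
    \[
        G_\lambda \ge D_\lambda(x^+, x) + (1 - \rho) D_\lambda(y, x^+) + \rho D_\lambda(y, z) + p (t_\lambda - \norm{e_\lambda}) + \frac{\omega^2}{2}.
    \]
    By~\eqref{eq: three point} and~\eqref{eq: sandwich}, the first two terms on the right satisfy
    \[
        \begin{split}
            \MoveEqLeft D_\lambda(x^+, x) + (1 - \rho) D_\lambda(y, x^+) \\
            &= \rho D_\lambda(x^+, x) + (1 - \rho) D_\lambda(y, x) - (1 - \rho) \innerp{e_\lambda}{y - x^+} \\
            &\ge \frac{1}{2} \norm{e_\lambda}^2 + (1 - \rho) D_\lambda(y, x) - (1 - \rho) r_+ \norm{e_\lambda}.
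        \end{split}
    \]
    We combine the two estimates and drop the square $(\norm{e_\lambda} - \omega)^2/2$ to get
    \begin{equation} \label{eq: G}
        G_\lambda \ge (1 - \rho) D_\lambda(y, x) + \rho D_\lambda(y, z) + p t_\lambda \quad \text{for all } \lambda \in \Delta.
    \end{equation}

    First, take $\lambda = \lambda^k$. The right-hand side of~\eqref{eq: active weight} equals $D_\lambda(y, x) - G_\lambda$, so~\eqref{eq: G} gives
    \[
        \frac{r_+^2}{2} \le \rho \bigl( D_\lambda(y, x) - D_\lambda(y, z) \bigr) - p t_\lambda .
    \]
    Using~\eqref{eq: three point} and~\eqref{eq: sandwich} again, we have
    \[
        D_\lambda(y, x) - D_\lambda(y, z) = \innerp{\nabla h_\lambda(x) - \nabla h_\lambda(z)}{x - y} - D_\lambda(x, z) \le t_\lambda r - \frac{t_\lambda^2}{2\rho}.
    \]
    Therefore,
    \[
        r_+^2 \le 2 (\rho r - p) t_\lambda - t_\lambda^2 \le (\rho r - p)^2 .
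    \]
    Since $r_+ > 0$, the first of these inequalities forces $\rho r - p > 0$. This proves~\eqref{eq: comparison} and $r > 0$.

    Next, let $\lambda \in \Delta$ be arbitrary. From~\eqref{eq: all weights},
    \[
        \frac{F_\lambda(x) - F_\lambda(y)}{b} = G_\lambda - \varphi_\lambda(x^+; x) \ge G_\lambda + \frac{s_k^2}{2}.
    \]
    Together with~\eqref{eq: G}, this yields $2 V_\lambda(x) \ge s_k^2 - ((1 - \rho) r + p)^2$. The last quantity is nonnegative, because $s_k \ge r - r_+ \ge (1 - \rho) r + p \ge 0$ by~\eqref{eq: comparison}.
\end{proof}

It remains to start the induction, which we do in two ways.
\begin{proposition} \label{prop: comparison}
    Let $\ell \ge L$, $\mu + \nu \ge 0$ and $N \ge 1$.
    \begin{enumerate}
        \item For all $k < N$, we have $\norm{x^{k+1} - x^N} \le \rho \bigl( \norm{x^k - x^N} - s_{N-1} \bigr)$. \label{enum: iterate}
        \item Let $y \in \dom F$ with $r \coloneqq \norm{x^N - y} > 0$, and let $p \ge 0$ satisfy
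        \[
            \min_i \{ F_i(x^N) - F_i(y) \} \ge \frac{b}{2} \Bigl( (1 - \rho) r^2 + 2 p r + [p - \rho r]_+^2 \Bigr).
        \]
        Then~\eqref{eq: comparison} holds for all $k < N$. \label{enum: target}
    \end{enumerate}
\end{proposition}
\begin{proof}
    \ref{enum: iterate}: Suppose first that $s_{N-1} > 0$. For $k = N - 1$, both sides vanish. Choose $y = x^N$, $z = x^{N-1}$ and $p = \rho s_{N-1}$. By~\eqref{eq: all weights},
    \[
        V_\lambda(x^{N-1}) = -\varphi_\lambda(x^N; x^{N-1}) - \frac{s_{N-1}^2}{2} \ge 0 \quad \text{for all } \lambda \in \Delta,
    \]
    so Lemma~\ref{lem: backward} applies successively to $k = N - 2, \dots, 0$. If $s_{N-1} = 0$, let $N'$ be the first index with $s_{N'} = 0$. The sequence is constant from $N'$ on. The claim is then trivial for $k \ge N'$, and for $k < N'$ it follows from the first case with $N'$ in place of $N$.

    \ref{enum: target}: Let $z$ be the point of the segment between $y$ and $x^N$ at distance $\zeta \coloneqq \min\{p/\rho, r\}$ from $y$. We use the upper bound in~\eqref{eq: sandwich} and the Lipschitz continuity of $\nabla h_\lambda$. They show that the four terms subtracted in $V_\lambda(x^N)$ add up to at most
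    \begin{multline*}
        \frac{\rho (1 - \rho)}{2} r^2 + \frac{\rho^2 \zeta^2}{2} + p \rho (r - \zeta) + \frac{1}{2} \bigl( (1 - \rho) r + p \bigr)^2 \\
        = \frac{1}{2} \Bigl( (1 - \rho) r^2 + 2 p r + (p - \rho \zeta)^2 \Bigr).
    \end{multline*}
    Since $p - \rho \zeta = [p - \rho r]_+$, we get $V_\lambda(x^N) \ge 0$ for all $\lambda \in \Delta$. Now apply Lemma~\ref{lem: backward} to $k = N - 1, \dots, 0$.
\end{proof}

\begin{remark}
    For one convex objective, B\"ohm and Daniilidis~\cite{Bohm2022} showed that the iterates are self-contracted, that is, $\norm{x^{k+1} - x^N} \le \norm{x^k - x^N}$ for $k < N$. Statement~\ref{enum: iterate} is a quantitative and multiobjective form of this property.
\end{remark}

\section{Convergence rates} \label{sec: rates}
We begin with the assumption under which the first bound in~\eqref{eq: known} was proved.
\begin{assumption}[{\cite[Assumption~5.1]{Tanabe2023}}] \label{asm: R}
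    Let $\Omega \coloneqq \{ x \mid F(x) \le F(x^0) \}$. Each $x \in \Omega$ admits a point $y \in X^\ast$ with $F(y) \le F(x)$, and the number
    \[
        R \coloneqq \sup_{y \in X^\ast \cap \Omega} \inf \bigl\{ \norm{z - x^0}^2 \bigm| F(z) = F(y) \bigr\}
    \]
    is finite.
\end{assumption}
It holds whenever $\Omega$ is bounded, since one can take for $y$ a minimizer of $\sum_i F_i$ over $\{ z \mid F(z) \le F(x) \}$. In particular, it holds if $\mu + \nu > 0$.

\begin{lemma} \label{lem: bounded}
    \leavevmode
    \begin{enumerate}
        \item Under Assumption~\ref{asm: R}, the supremum that defines $u_0(x^k)$ is attained at a point $y^k$ with $\norm{y^k - x^0}^2 \le R$ and $F(y^k) \le F(x^k)$. \label{enum: attained}
        \item Let $\mu + \nu \ge 0$. Then $\{x^k\}$ is bounded if and only if some point $y$ satisfies $F(y) \le F(x^k)$ for all $k$. This is the case under Assumption~\ref{asm: R}. \label{enum: bounded}
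    \end{enumerate}
\end{lemma}
\begin{proof}
    \ref{enum: attained}: The function $\sigma(y) \coloneqq \min_i \{ F_i(x^k) - F_i(y) \}$ is upper semicontinuous and vanishes at $x^k$. Take a maximizing sequence $\{z^j\}$ with $\sigma(z^j) \ge 0$. By~\eqref{eq: descent}, it lies in $\Omega$. Assumption~\ref{asm: R} lets us replace $z^j$, without decreasing $\sigma$, by a point with $\norm{z^j - x^0}^2 \le R + 1/j$. Any accumulation point $y^k$ of the new sequence has the required properties.

    \ref{enum: bounded}: Necessity follows from~\eqref{eq: below}. Conversely, if such a $y$ exists, then $\sum_k s_k^2 < \infty$ by~\eqref{eq: descent}. Since $\ell - \mu \le b$, summing~\eqref{eq: Fejer} shows that $\{x^k\}$ is bounded. Under Assumption~\ref{asm: R}, we have $F(y^j) \le F(x^k)$ for all $j \ge k$, so any accumulation point of the bounded sequence $\{y^j\}$ can serve as $y$.
\end{proof}

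In the examples below, the iterates are computed with a simple rule. If no model exceeds the first one at the minimizer of the first one, then this minimizer solves the subproblem.

\subsection{The convex case}
For $m = 1$, Lee and Wright~\cite{Lee2019} showed that the objective gap is $o(1/k)$, and that the exponent $1$ cannot be increased. We now prove the rate $o(1/k)$ for every $m$, with no condition on the size of $X^\ast$ or of $\Omega$. The final recursion in our proof follows~\cite{Lee2019}. The comparison of $\lambda^k$ with a limit weight was used by Wu, Wang and Hu \cite[Lemma~3.7]{Wu2026} for a regularized Newton method on smooth problems with a compact level set.

\begin{theorem} \label{thm: little o}
    Let every $F_i$ be convex, let $\ell > L/2$, and suppose that $\{x^k\}$ is bounded. Then
    \[
        \lim_{k \to \infty} k \, u_0(x^k) = 0 .
    \]
    If $\mu + \nu \ge 0$, for instance if every $f_i$ is convex, then also $\lim_{k \to \infty} k^2 w_\ell(x^k) = 0$.
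\end{theorem}
\begin{proof}
    Write $v_k \coloneqq u_0(x^k) \in [0, \infty]$. If $s_k = 0$ for some $k$, then Lemma~\ref{lem: contraction} and~\eqref{eq: weak duality} show that both merit functions vanish from iteration $k + 1$ on. So let $s_k > 0$ for all $k$. Then $v_k > 0$ by~\eqref{eq: descent}. As $F_1$ is bounded below on bounded sets,~\eqref{eq: descent} also gives $s_k \to 0$.

    We claim that
    \begin{equation} \label{eq: ratio}
        v_{k+1} / s_k \to 0 .
    \end{equation}
    By compactness, it suffices to prove this along any subsequence on which $x^{k+1} \to \bar{x}$ and $\lambda^k \to \bar{\lambda}$. For $y \in \dom F$, inequality~\eqref{eq: below} and Lemma~\ref{lem: contraction}~\ref{enum: slope} give
    \[
        F_{\lambda^k}(\bar{x}) - F_{\lambda^k}(y) \le F_{\lambda^k}(x^{k+1}) - F_{\lambda^k}(y) \le a s_k \norm{y - x^{k+1}}.
    \]
    In the limit, we see that $\bar{x}$ minimizes $F_{\bar{\lambda}}$ over $\dom F$. Since $m$ is finite, $\bar{\lambda} \le 2 \lambda^k$ for all large $k$ in the subsequence. The vector $F(x^{k+1}) - F(\bar{x})$ is nonnegative, so for these $k$ we obtain from~\eqref{eq: weak duality} that
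    \[
        v_{k+1} \le F_{\bar{\lambda}}(x^{k+1}) - F_{\bar{\lambda}}(\bar{x})
        \le 2 \bigl( F_{\lambda^k}(x^{k+1}) - F_{\lambda^k}(\bar{x}) \bigr)
        \le 2 a s_k \norm{\bar{x} - x^{k+1}}.
    \]
    This proves~\eqref{eq: ratio}. In particular, $v_k$ is finite for large $k$ and tends to zero.

    Let $M > 0$. By~\eqref{eq: descent} and~\eqref{eq: ratio}, we have $v_k - v_{k+1} \ge M v_{k+1}^2$ for all large $k$. Separating the cases $v_{k+1} \ge v_k/2$ and $v_{k+1} < v_k/2$, we find
    \[
        \frac{1}{v_{k+1}} - \frac{1}{v_k} \ge \min \Bigl\{ \frac{M}{2}, \frac{1}{v_k} \Bigr\}.
    \]
    As $M$ is arbitrary, the increments of $1/v_k$ tend to infinity, and hence $k v_k \to 0$.

    Finally, let $\mu + \nu \ge 0$. Then $\rho \le 1$, and $\{s_k\}$ is nonincreasing by Lemma~\ref{lem: contraction}~\ref{enum: steps}. With $j \coloneqq \lfloor k/2 \rfloor$, that lemma and~\eqref{eq: descent} give
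    \[
        w_\ell(x^k) \le \frac{b}{2} s_{k-1}^2 \le \frac{b \, (s_j^2 + \dots + s_{k-1}^2)}{2 (k - j)} \le \frac{b \, v_j}{c \, (k - j)} = o(1/k^2). \qedhere
    \]
\end{proof}

\begin{remark}
    The proof of the first bound in~\eqref{eq: known} uses Assumption~\ref{asm: R} and the convexity of each $f_i$. By Lemma~\ref{lem: bounded}~\ref{enum: bounded}, these imply the hypotheses of Theorem~\ref{thm: little o}. The converse is false. Take $f_1(x) = x_1^2/2$, $f_2(x) = x_1^2/2 + x_2$ and $g_1 = g_2 = 0$ on $\setR^2$, with $L = 1$. The iterates $x^k = ((1 - 1/\ell)^k x_1^0, x_2^0)$ are bounded. However, each point $(0, t)$ with $t \le x_2^0$ lies in $X^\ast \cap \Omega$ and is determined by its objective value, so $R = \infty$. For $m = 1$, the condition in Lemma~\ref{lem: bounded}~\ref{enum: bounded} follows from the existence of a minimizer. For $m \ge 2$, it is the usual hypothesis for the convergence of the iterates; see, e.g.,~\cite{BelloCruz2024}.
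\end{remark}

The constant $R$ accounts for every Pareto optimal value below $F(x^0)$, although the method approaches only one of them. A bound that is valid for all $k$ cannot be free of $R$, as Proposition~\ref{prop: sharp}~\ref{enum: sharp convex} will show. It can, however, be made proportional to $\sqrt{R}$.

\begin{theorem} \label{thm: sqrt R}
    Let every $f_i$ be convex, and let $\ell \ge L$. For all $k \ge 1$, we have
    \[
        w_\ell(x^k) \le \frac{\ell \norm{x^k - x^0}^2}{2 k^2}
    \]
    and, under Assumption~\ref{asm: R},
    \[
        u_0(x^k) \le \frac{\ell \sqrt{R} \, \norm{x^k - x^0}}{k}.
    \]
    Here, $\norm{x^k - x^0} \le 2 \norm{\bar{x} - x^0}$ for every accumulation point $\bar{x}$ of the iterates.
\end{theorem}
\begin{proof}
    Take $\mu = \nu = 0$, so that $a = b = \ell$ and $\rho = 1$. Adding the $k$ inequalities of Proposition~\ref{prop: comparison}~\ref{enum: iterate} with $N = k$ gives $k s_{k-1} \le \norm{x^k - x^0}$. The first bound now follows from Lemma~\ref{lem: contraction}~\ref{enum: steps}.

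    By~\eqref{eq: descent} and~\eqref{eq: Fejer}, we have $\norm{x^k - y} \le \norm{x^0 - y}$ whenever $F(y) \le F(x^k)$. For the point $y^k$ of Lemma~\ref{lem: bounded}~\ref{enum: attained}, Lemma~\ref{lem: contraction}~\ref{enum: slope} then gives
    \[
        u_0(x^k) \le F_{\lambda^{k-1}}(x^k) - F_{\lambda^{k-1}}(y^k) \le \ell s_{k-1} \norm{x^k - y^k} \le \ell s_{k-1} \sqrt{R},
    \]
    which proves the second bound. The choice $y = \bar{x}$ and the triangle inequality give the last claim.
\end{proof}

\subsection{The strongly convex case}
For $m = 1$, the iterates contract with the factor $\rho$ of~\eqref{eq: constants}, and this factor is exact; see~\cite{Taylor2018} for $\nu = 0$. We first show that $\rho$ governs the asymptotic rate for every $m$ and every step size below $2/L$.

\begin{theorem} \label{thm: R-linear}
    Let $\mu + \nu > 0$ and $\ell > L/2$. Then $\{x^k\}$ converges to a Pareto optimal point $x^\ast$. With $\theta \coloneqq c (\mu + \nu)/(b^2 - a^2)$, we have for all $k$
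    \[
        \norm{x^k - x^\ast} \le \frac{\rho^k s_0}{1 - \rho}, \quad
        w_\ell(x^k) \le \rho^{2k} w_\ell(x^0), \quad
        u_0(x^k) \le \frac{u_0(x^0)}{1 + \theta (\rho^{-2k} - 1)}.
    \]
\end{theorem}
\begin{proof}
    Lemma~\ref{lem: contraction}~\ref{enum: steps} gives the bound on $w_\ell$ and $s_k \le \rho^k s_0$. Since $\rho < 1$, the iterates converge to a point $x^\ast$ and satisfy the first bound. Maximizing over $y$ in Lemma~\ref{lem: contraction}~\ref{enum: subgradient} and using~\eqref{eq: weak duality}, we get
    \begin{equation} \label{eq: u by s}
        u_0(x^k) \le \frac{a^2 s_{k-1}^2}{2 (\mu + \nu)} \quad \text{for all } k \ge 1 .
    \end{equation}
    By~\eqref{eq: below}, we have $u_0(x^\ast) \le u_0(x^k) \to 0$, so $x^\ast \in X^\ast$. If $F(y) \le F(x^\ast)$ for some $y \neq x^\ast$, strong convexity would give $F((y + x^\ast)/2) < F(x^\ast)$. Hence, $x^\ast$ is Pareto optimal. Finally,~\eqref{eq: descent}, Lemma~\ref{lem: contraction}~\ref{enum: steps} and~\eqref{eq: u by s} yield, for $k \ge 1$,
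    \[
        u_0(x^0) - u_0(x^k) \ge \frac{c}{2} s_{k-1}^2 \sum_{j=0}^{k-1} \rho^{-2j}
        = \frac{c \, a^2 s_{k-1}^2 (\rho^{-2k} - 1)}{2 (b^2 - a^2)}
        \ge \theta (\rho^{-2k} - 1) u_0(x^k). \qedhere
    \]
\end{proof}

For the step sizes considered in~\cite{Tanabe2023}, the factor $\rho$ is valid at every iteration. Thus, the square root in~\eqref{eq: known} can be deleted with no further assumption.

\begin{theorem} \label{thm: Q-linear}
    Let $\mu + \nu > 0$ and $\ell \ge L$. Then the Pareto optimal limit $x^\ast$ of $\{x^k\}$ satisfies
    \[
        \norm{x^{k+1} - x^\ast} \le \frac{\ell - \mu}{\ell + \nu} \norm{x^k - x^\ast} \quad \text{for all } k.
    \]
\end{theorem}
\begin{proof}
    Fix $k$ and let $N \to \infty$ in Proposition~\ref{prop: comparison}~\ref{enum: iterate}.
\end{proof}

\begin{remark}
    Suppose that $f_i$ has convexity parameter $\mu_i > 0$ and an $L_i$-Lipschitz gradient, and let $\kappa \coloneqq \max_i L_i/\mu_i$. The scaled method of Chen, Tang and Yang is Algorithm~\ref{alg: pg} with $\ell = 1$, applied to the objectives $F_i/L_i$. Theorem~\ref{thm: Q-linear} improves its factor from $\sqrt{1 - 1/\kappa}$ \cite[Theorem~4.1]{Chen2024} to $1 - 1/\kappa$. With $\ell = (1 + 1/\kappa)/2$, Theorem~\ref{thm: R-linear} gives the asymptotic factor $(\kappa - 1)/(\kappa + 1)$.
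\end{remark}

We now determine the worst case of $u_0(x^k)$ in terms of $R$, for all admissible values of the convexity parameters.

\begin{theorem} \label{thm: exact}
    Let $\mu + \nu \ge 0$ and $\ell \ge L$, and let Assumption~\ref{asm: R} hold. Then
    \begin{equation} \label{eq: exact}
        u_0(x^k) \le \frac{(\ell + \nu) R}{2 \sum_{j=1}^{2k} \rho^{-j}} \quad \text{for all } k \ge 1 .
    \end{equation}
    If $\mu + \nu > 0$, the assumption is automatic, and the right-hand side equals $(\mu + \nu) R / (2 (\rho^{-2k} - 1))$.
\end{theorem}
\begin{proof}
    We may suppose that $U \coloneqq 2 u_0(x^k)/b$ is positive. Let $y$ be the point $y^k$ of Lemma~\ref{lem: bounded}~\ref{enum: attained}, and put
    \[
        r \coloneqq \norm{x^k - y} > 0, \qquad q \coloneqq \rho^k, \qquad \Gamma \coloneqq \sum_{j=0}^{k-1} \rho^j .
    \]
    Since $\Gamma (1 + q) = q^2 \sum_{j=1}^{2k} \rho^{-j}$ and $\norm{x^0 - y}^2 \le R$, it suffices to prove
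    \begin{equation} \label{eq: goal}
        \Gamma (1 + q) U \le q^2 \norm{x^0 - y}^2 .
    \end{equation}

    Suppose first that $k \ge 2$. The function $\max_i \{ F_i(\cdot) - F_i(x^k) \}$ has convexity parameter $\mu + \nu = b (1 - \rho)$. It vanishes at $x^k$ and attains its minimum $-u_0(x^k)$ at $y$. By~\eqref{eq: growth}, we have $U \ge (1 - \rho) r^2$. Hence, there is $p \ge 0$ with
    \[
        U = (1 - \rho) r^2 + 2 p r + [p - \rho r]_+^2 .
    \]
    We apply Proposition~\ref{prop: comparison}~\ref{enum: target} with $N = k$ and chain the resulting inequalities. This gives
    \begin{equation} \label{eq: chain}
        r + p \Gamma \le q \norm{x^0 - y}.
    \end{equation}
    Using $(1 - \rho) \Gamma = 1 - q$, we compute
    \[
        (r + p \Gamma)^2 - \Gamma (1 + q) U = (p \Gamma - q r)^2 - \Gamma (1 + q) [p - \rho r]_+^2 .
    \]
    This is clearly nonnegative if $p \le \rho r$. It is also nonnegative if $p > \rho r$, because $q \le \rho \Gamma$ gives $p \Gamma - q r \ge \Gamma (p - \rho r) > 0$, and $k \ge 2$ gives $\Gamma \ge 1 + \rho \ge 1 + q$. Together with~\eqref{eq: chain}, this proves~\eqref{eq: goal}.

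    Now let $k = 1$, so that $\Gamma = 1$ and $q = \rho$. Put $\xi \coloneqq \innerp{x^1 - x^0}{y - x^1} \le s_0 r$. Lemma~\ref{lem: smooth}, applied to $h_{\lambda^0}$ with $\beta = \rho$, gives $\norm{e^0 - (\rho/2)(x^1 - x^0)} \le \rho s_0/2$. Hence, by Lemma~\ref{lem: contraction}~\ref{enum: subgradient},
    \[
        U \le 2 \innerp{e^0}{y - x^1} - (1 - \rho) r^2 \le \rho (\xi + s_0 r) - (1 - \rho) r^2 .
    \]
    Since $\norm{x^0 - y}^2 = r^2 + 2 \xi + s_0^2$, it follows that
    \[
        \rho^2 \norm{x^0 - y}^2 - (1 + \rho) U \ge (r - \rho s_0)^2 + \rho (1 - \rho)(s_0 r - \xi) \ge 0,
    \]
    which is~\eqref{eq: goal}. The last assertion follows from $\sum_{j=1}^{2k} \rho^{-j} = (\rho^{-2k} - 1)/(1 - \rho)$.
\end{proof}

At the endpoint $\mu = \nu = 0$, the right-hand side of~\eqref{eq: exact} is $\ell R/(4k)$, in agreement with the tight bound for one convex objective~\cite{Teboulle2023}.

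\subsection{Sharpness of the estimates}
All the examples that we need are one-dimensional. The first two are adapted from the scalar lower bounds of Taylor, Hendrickx and Glineur~\cite{Taylor2018}. The last two rely on a second objective.

\begin{proposition} \label{prop: sharp}
    \leavevmode
    \begin{enumerate}
        \item For every $m$, the factor $\rho$ in Theorems~\ref{thm: R-linear} and~\ref{thm: Q-linear} cannot be decreased. \label{enum: sharp factor}
        \item For all $m, k \ge 1$, $\ell \ge L$ and $\mu + \nu \ge 0$, some problem attains equality in~\eqref{eq: exact}. \label{enum: sharp exact}
        \item For each $k \ge 1$, there are convex problems with $m = 2$, all with the same iterates, along which $R \to \infty$ and the ratio of the two sides of the bound on $u_0(x^k)$ in Theorem~\ref{thm: sqrt R} tends to $1$. The bound on $w_\ell(x^k)$ is an equality for these problems. \label{enum: sharp convex}
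        \item For each $\ell \in (L/2, L)$, there is a strongly convex problem with $m = 2$ such that
        \[
            \norm{x^1 - x^\ast} = \frac{\rho}{1 - \rho} \norm{x^0 - x^\ast} > \rho \norm{x^0 - x^\ast}.
        \] \label{enum: sharp threshold}
    \end{enumerate}
\end{proposition}
\begin{proof}
    \ref{enum: sharp factor}: Let $g_i(x) = \nu x^2/2$ for all $i$. Let $f_i(x) = \mu x^2/2$ if $a = \ell - \mu$, and $f_i(x) = L x^2/2$ otherwise. Then $x^\ast = 0$ and $|x^{k+1}| = \rho |x^k|$.

    \ref{enum: sharp exact}: Let $q$ and $\Gamma$ be as in the proof of Theorem~\ref{thm: exact}. For all $i$, take $f_i(x) = \mu x^2/2$, and $g_i(x) = \nu x^2/2 + b q x$ for $x \ge 0$, with $g_i(x) = \infty$ for $x < 0$. Then $X^\ast = \{0\}$ and $x^{j+1} = [\rho x^j - q]_+$. From $x^0 = \Gamma (1 + q)/q$, we reach $x^k = \Gamma$. Since $R = (x^0)^2$, we obtain
    \[
        u_0(x^k) = \frac{b}{2} \bigl( (1 - \rho) \Gamma^2 + 2 q \Gamma \bigr) = \frac{b}{2} \Gamma (1 + q) = \frac{b q^2 R}{2 \Gamma (1 + q)},
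    \]
    which is the right-hand side of~\eqref{eq: exact}.

    \ref{enum: sharp convex}: Let $T > 0$ and $f_1 = f_2 = 0$. Take $g_1(x) = \ell x$ for $x \ge -T$, with $g_1(x) = \infty$ otherwise, and $g_2(x) = \ell (T + 1) [x]_+$. From $x^0 = k + 1$, the iterates decrease by $1$ until they reach $0$. They stay there, because $0$ minimizes $g_2$. We have $X^\ast = [-T, 0]$, $\sqrt{R} = T + k + 1$, $x^k = 1$, $w_\ell(x^k) = \ell/2$ and $u_0(x^k) = \ell (T + 1)$. The bounds of Theorem~\ref{thm: sqrt R} are $\ell/2$ and $\ell (T + k + 1)$. Now let $T \to \infty$.

    \ref{enum: sharp threshold}: Let $t \coloneqq L/\ell - 1 \in (0, 1)$ and $M > 0$, and take
    \[
        f_1(x) = \frac{L}{2} x^2, \quad g_1 = 0, \quad f_2(x) = \frac{L}{2} (x - t^2)^2, \quad g_2(x) = M \bigl[ |x| - t^2 \bigr]_+ .
    \]
    Here $\mu = L$ and $\nu = 0$, so $\rho = t$. Start at $x^0 = 1$. The first model alone produces the points $1$, $-t$, $t^2$. In both steps, $g_2$ decreases by a positive multiple of $M$. For large $M$, these points are therefore the first three iterates. Since $t^2$ minimizes both $f_2$ and $g_2$, the method stays at $x^\ast = t^2$. Hence, $|x^1 - x^\ast| / |x^0 - x^\ast| = (t + t^2)/(1 - t^2) = t/(1 - t)$.
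\end{proof}

Statement~\ref{enum: sharp threshold} marks a difference from scalar optimization, where every iteration contracts with factor $\rho$ for all $\ell > L/2$. With two objectives and $\ell < 2L/3$, the distance to the limit in this example even increases.

\section{Conclusion} \label{sec: conclusion}
We sharpened the convex and the strongly convex rates of the multiobjective proximal gradient method. In the convex case, bounded iterates are enough for $u_0(x^k) = o(1/k)$ and, when the $f_i$ are convex, for $w_\ell(x^k) = o(1/k^2)$. In the strongly convex case with step sizes up to $1/L$, we found the exact contraction factor of the iterates and the exact worst case of $u_0$ in terms of $R$. Neither depends on the number of objectives. For longer steps, the asymptotic factor is still the scalar one, but the one-step factor can be larger. Its exact value in that range remains open.

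\end{document}
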